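\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}

\title{Skew-preconditioned descent methods\\ and the non-ergodic coarse solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual multigrid method of Guerra and Valkonen contains a ``non-ergodic'' coarse solver, known so far to produce descent directions. We ask which problem it solves, and how fast. It is a forward-backward method whose preconditioner has a fixed skew-adjoint part. We prove that its worst-case error after $m$ steps is of exact order $(1+\tau\sigma\norm{K}^2\log m)/m$, and that its iterates can be unbounded. The loss is this small only because the objective is separable: for \emph{every} preconditioner with a noncompact skew part, we construct a smooth convex function, with a minimizer, on which the error decays as $m^{-\alpha}$ with $\alpha<1$. The same happens to block Gauss--Seidel. On the dual problem of Dykstra's algorithm with $r$ blocks, its worst-case exponent lies between $\sin(\pi/r)$ and $\sqrt2\sin(\pi/r)$, and is less than one for all $r\ge3$.
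\end{abstract}

\section{Introduction}
\label{sec:intro}

Multigrid methods for optimization obtain search directions by running a cheap algorithm on a coarse model of the problem \cite{nash,gv25}. Guerra and Valkonen \cite{gv26} recently brought this idea to the primal-dual method of Chambolle and Pock. They propose two coarse solvers. The ergodic one averages primal-dual iterates for a coarse saddle-point problem, so its long-run behavior is covered by standard theory. The non-ergodic one changes the linear tilt of the model on every step, which makes the last iterate yield a descent direction. They point out that it can then no longer be read directly as a method for the saddle-point problem.

Dropping the grid indices, and absorbing the constant tilts into $E$ and $G^*$, the non-ergodic solver \cite[\S4.2]{gv26} is
\begin{equation}
\label{eq:solver}
\left\{
\begin{aligned}
\zeta^{j}&:=\prox_{\tau F}\bigl(\zeta^{j-1}-\tau\nabla E(\zeta^{j-1})\bigr),\\
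\xi^{j}&:=\prox_{\sigma G^*}\bigl(\xi^{j-1}+2\sigma K(\zeta^{j}-\zeta^{j-1})\bigr).
\end{aligned}
\right.
\end{equation}
It decreases $J(\zeta,\xi):=F(\zeta)+E(\zeta)+G^*(\xi)$, a function in which $K$ does not appear \cite[\S4.3]{gv26}. Does it minimize $J$, and does it do so at the usual rate $O(1/m)$?

\emph{We show that it minimizes $J$, but that the usual rate fails by exactly a logarithm. Behind this lies a general effect: a fixed skew-adjoint term in the preconditioner, however small, can lower the exponent of convergence of a descent method.}

To explain the second statement, we write \eqref{eq:solver} in Section~\ref{sec:fb} as an instance of
\begin{equation}
\label{eq:fb}
0\in\partial\bar G(v^{j})+\nabla\bar E(v^{j-1})+(M+\Xi)(v^{j}-v^{j-1}),
\end{equation}
where $J=\bar G+\bar E$ is convex, $M$ is self-adjoint and positive, and $\Xi$ is skew-adjoint. For $\Xi=0$ this is forward-backward splitting. Its iterates are Fej\'er monotone, and the error is $O(\norm{v^0-\hat v}_M^2/m)$ for any minimizer $\hat v$ \cite{beckteboulle}. For $\Xi\ne0$, the literature on monotone inclusions restores Fej\'er monotonicity by adding a correction step \cite{latafat,bricenodavis,bui,giselsson}. Without a correction, descent arguments give $O(1/m)$ with the size of the initial sublevel set in place of $\norm{v^0-\hat v}_M$. This is the form of the standard bounds for cyclic block methods \cite{becktetruashvili,hong} and for forward-backward multigrid \cite{gv25}. That size can be infinite, and is not controlled by the initial distance. Our results show that it cannot be replaced by the initial distance.

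In Section~\ref{sec:solver} we settle the case of \eqref{eq:solver}. Up to absolute constants, its worst-case error after $m$ steps, from a point at distance $R$ from a minimizer, is
\[
(1+\tau\sigma\norm{K}^2\log m)\,R^2/m .
\]
The lower bound needs only about $\log m$ dimensions.

In Section~\ref{sec:general} we drop the separability of $J$. Call the \emph{worst-case exponent} of a class of iterations the supremum of the $\alpha$ for which $J(v^m)-J(\hat v)\le Cm^{-\alpha}\norm{v^0-\hat v}_M^2$ holds with $C$ independent of the functions and of the space. For the class \eqref{eq:fb} with $\bar E=0$ and $\norm{M^{-1/2}\Xi M^{-1/2}}\le s$, we show that this exponent lies between
\begin{equation}
\label{eq:exponents}
\underline\alpha(s):=\frac{1}{\sqrt{1+s^2}}
\qquad\text{and}\qquad
\overline\alpha(s):=\frac{1}{\sqrt{1+s^2/2}} .
\end{equation}
A polynomial loss occurs for each individual noncompact $\Xi$, and also for explicit gradient steps of arbitrarily small length. In Section~\ref{sec:gs} we prove the bounds \eqref{eq:exponents}, with $s=\cot(\pi/r)$, for Gauss--Seidel on the dual problem of Dykstra's algorithm with $r$ blocks. For two blocks that method is known to be forward-backward splitting in disguise \cite{chambollepock}. The lower bounds we know for more blocks concern the dependence of the constants on $r$ \cite{sunye}, or are computed numerically for finitely many sweeps \cite{kamri}.

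Our examples are built by prescribing a trajectory and fitting a convex function to it, as in \cite{durand,taylor}. The trajectories keep turning into new dimensions, an idea that goes back to the counterexamples to strong convergence of Baillon \cite{baillon} and G\"uler \cite{guler}. Here the skew term converts the turning into outward motion.

\section{Forward-backward splitting with a skew term}
\label{sec:fb}

We collect here the one inequality behind our upper bounds, and the one curve behind our lower bounds. All Hilbert spaces are real. We write $\iprod{u}{v}_M:=\iprod{Mu}{v}$ and $\norm{u}_M^2:=\iprod{Mu}{u}$.

\subsection{The basic inequality}

\begin{assumption}
\label{ass:general}
On a Hilbert space $U$, the bounded operators $M$ and $\Lambda\ge0$ are self-adjoint, $M$ is coercive, $\Xi$ is bounded and skew-adjoint, and $M-\Lambda/2\ge\nu M$ for some $\nu\in(0,1]$. The function $\bar G$ is proper, convex, and lower semicontinuous. The function $\bar E$ is convex and differentiable, with $\bar E(v+d)\le\bar E(v)+\iprod{\nabla\bar E(v)}{d}+\frac12\norm{d}_\Lambda^2$ for all $v,d$. The sum $J:=\bar G+\bar E$ has a minimizer $\hat v$.
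\end{assumption}

Since $\partial\bar G+M+\Xi$ is maximally and strongly monotone, \eqref{eq:fb} determines $v^j$ uniquely.

\begin{lemma}
\label{lem:basic}
Let Assumption~\ref{ass:general} hold, and put $d_j:=v^j-v^{j-1}$. Then the iterates of \eqref{eq:fb} satisfy
\begin{equation}
\label{eq:basic}
J(v^j)-J(w)\le-\iprod{(M+\Xi)d_j}{v^j-w}+\tfrac12\norm{d_j}_\Lambda^2
\quad\text{for all}\quad w\in U,\ j\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Convexity and smoothness give $\bar E(v^j)-\bar E(w)\le\iprod{\nabla\bar E(v^{j-1})}{v^j-w}+\frac12\norm{d_j}_\Lambda^2$. We add the subgradient inequality for $\bar G$ supplied by \eqref{eq:fb}.
\end{proof}

For \eqref{eq:solver} we use the step length condition of \cite{gv26}.

\begin{assumption}
\label{ass:solver}
$F$ and $E$ on a Hilbert space $X$, and $G^*$ on a Hilbert space $Y$, are proper, convex, and lower semicontinuous, $\nabla E$ is $L$-Lipschitz, and $K:X\to Y$ is bounded and linear. With $\kappa:=\sqrt{\tau\sigma}\norm{K}$, we have $\tau L+\kappa^2<1$. The function $J=F+E+G^*$ has a minimizer $(\hat\zeta,\hat\xi)$.
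\end{assumption}

Then \eqref{eq:solver} is \eqref{eq:fb} for $v=(\zeta,\xi)$, $\bar G(v)=F(\zeta)+G^*(\xi)$, $\bar E(v)=E(\zeta)$, and
\begin{equation}
\label{eq:MXi}
M=\begin{pmatrix}\tau^{-1}\Id&-K^*\\-K&\sigma^{-1}\Id\end{pmatrix},
\qquad
\Xi=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix}.
\end{equation}

\subsection{A helix}

Let $\HH$ be the space of complex functions on $(0,\infty)$ that are square-integrable for the measure $e^{-\lambda}\,d\lambda$. We give it the real inner product $\iprod{\phi}{\psi}:=\operatorname{Re}\int_0^\infty\phi\bar\psi\,e^{-\lambda}\,d\lambda$. Multiplication by $\ii$ is then a skew-adjoint isometry. Define the smooth curve $\chi:\R\to\HH$ by
\[
\chi(t)(\lambda):=e^{\ii\lambda t}.
\]
Its derivatives satisfy $\norm{\chi^{(k)}(t)}^2=(2k)!$. Let $\theta=t'-t$. From $\int_0^\infty e^{-\lambda(1+\ii\theta)}d\lambda=(1+\ii\theta)^{-1}$ and its derivative, we get
\begin{equation}
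\label{eq:gram}
\begin{aligned}
\iprod{\chi(t)}{\chi(t')}&=\frac{1}{1+\theta^2},
&\qquad
\iprod{\dot\chi(t)}{\chi(t')}&=\frac{2\theta}{(1+\theta^2)^2},\\
\iprod{\ii\chi(t)}{\chi(t')}&=\frac{\theta}{1+\theta^2},
&
\iprod{\ii\dot\chi(t)}{\chi(t')}&=-\frac{1-\theta^2}{(1+\theta^2)^2}.
\end{aligned}
\end{equation}

\section{The non-ergodic coarse solver}
\label{sec:solver}

We prove the upper bound for \eqref{eq:solver} in Section~\ref{sec:solver:upper}. In Section~\ref{sec:solver:paths} we prepare the trajectories with which, in Section~\ref{sec:solver:lower}, we show it to be sharp. Throughout,
\[
e_m:=J(\zeta^m,\xi^m)-\min J
\quad\text{and}\quad
R^2:=\tau^{-1}\norm{\zeta^0-\hat\zeta}^2+\sigma^{-1}\norm{\xi^0-\hat\xi}^2 .
\]

\subsection{Upper bound}
\label{sec:solver:upper}

\begin{theorem}
\label{thm:solver:upper}
Let Assumption~\ref{ass:solver} hold. Then the iterates of \eqref{eq:solver} satisfy
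\[
e_m\le\bigl(1+6\kappa^2+2\kappa^2\log m\bigr)\frac{R^2}{m}
\quad\text{for all}\quad m\ge1 .
\]
\end{theorem}

\begin{proof}
We substitute $\zeta=\hat\zeta+\sqrt\tau\zeta'$ and $\xi=\hat\xi+\sqrt\sigma\xi'$, and subtract constants. Thus we may assume that $\tau=\sigma=1$, $\norm K=\kappa$, $L\le1$, and that $F+E$ and $G^*$ attain the minimum value $0$ at the origin. Put $a_j:=[F+E](\zeta^j)$ and $b_j:=G^*(\xi^j)$.

Lemma~\ref{lem:basic}, applied to the first line of \eqref{eq:solver} with $M=\Lambda=\Id$ and $\Xi=0$, gives
\[
2a_j\le\norm{\zeta^{j-1}}^2-\norm{\zeta^j}^2
\quad\text{and}\quad
\norm{\zeta^j-\zeta^{j-1}}^2\le2(a_{j-1}-a_j).
\]
Hence $\norm{\zeta^j}\le R$, $2ma_m\le R^2$, and $\sum_{j\ge2}(j-1)\norm{\zeta^j-\zeta^{j-1}}^2\le2\sum_{j\ge1}a_j\le R^2$.

Let $w^j:=2K\zeta^j$ and $\eta^j:=\xi^j-w^j$. The second line of \eqref{eq:solver} says that $p^j:=\eta^{j-1}-\eta^j\in\partial G^*(\xi^j)$. Comparing $\xi^j$ with the origin and with $\xi^{j-1}$, we obtain
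\begin{align*}
2b_j&\le2\iprod{p^j}{\eta^j+w^j}=\norm{\eta^{j-1}}^2-\norm{\eta^j}^2-\norm{p^j}^2+2\iprod{p^j}{w^j},\\
2(b_j-b_{j-1})&\le2\iprod{p^j}{w^j-w^{j-1}-p^j}\le\norm{w^j-w^{j-1}}^2-\norm{p^j}^2 .
\end{align*}
We add $j-1$ times the second inequality to the first, and use $2\iprod{p^j}{w^j}-j\norm{p^j}^2\le\norm{w^j}^2/j$. Summing over $j$ yields
\begin{align*}
2mb_m+\norm{\eta^m}^2
&\le\norm{\eta^0}^2+\sum_{j=1}^m\Bigl[\frac{\norm{w^j}^2}{j}+(j-1)\norm{w^j-w^{j-1}}^2\Bigr]\\
&\le(1+4\kappa^2)R^2+4\kappa^2(2+\log m)R^2 .
\end{align*}
Adding $2ma_m\le R^2$ proves the claim.
\end{proof}

\subsection{Prescribing the proximal path}
\label{sec:solver:paths}

The next lemma fits a convex function to a polygon. The $k$th edge will be traversed in $N_k$ equal steps, and $P_k$ will be the total displacement caused on it by the proximal map.

\begin{lemma}
\label{lem:polygon}
Let $z_0,\ldots,z_n$, $z_{n+1}:=0$, and $P_1,\ldots,P_{n+1}$ belong to a Hilbert space, and put $D_k:=z_k-z_{k-1}$. Suppose that, for some $\delta_k,N_k>0$ and all $1\le k\le n+1$,
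\begin{equation}
\label{eq:polygon}
\norm{D_k},\norm{P_k}\le2\delta_k,\qquad
\iprod{P_k}{D_k}\ge\frac{\delta_k^2}{2},\qquad
\iprod{P_k}{z_l-z_k}\ge\frac{\delta_k^2}{2}\quad(l>k).
\end{equation}
Suppose also that $\delta_k/N_k$ and $\delta_k^2/N_k$ both decrease by a factor of at least $10$ when $k$ increases by one. Then there is a continuous convex $\varphi\ge0$ with $\varphi(0)=0$ and $-P_k/N_k\in\partial\varphi(z)$ for all $z\in[z_{k-1},z_k]$ and all $k$.
\end{lemma}

\begin{proof}
Put $\varphi_k:=\sum_{l>k}\iprod{P_l}{D_l}/N_l\ge0$ and $A_k(z):=\varphi_k-\iprod{P_k}{z-z_k}/N_k$. Then $A_k(z_l)=\varphi_l$ for $l\in\{k-1,k\}$. We claim that $A_k(z_l)\le\varphi_l$ for all other $l$.

For $l>k$, the bound $\varphi_k\le4\sum_{j>k}\delta_j^2/N_j\le\frac49\delta_k^2/N_k$ and \eqref{eq:polygon} give $A_k(z_l)\le0$. For $1\le j<k$ we have
\[
\iprod{P_k}{D_j}/N_k\le4\delta_j\delta_k/N_k\le\tfrac25\delta_j^2/N_j\le\iprod{P_j}{D_j}/N_j .
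\]
Summing this over $l<j<k$ proves the claim for $l<k-1$.

Now $\varphi:=\max\{0,A_1,\ldots,A_{n+1}\}$ satisfies $\varphi(z_l)=\varphi_l$ for all $l$. By convexity, it equals its affine minorant $A_k$ on $[z_{k-1},z_k]$.
\end{proof}

Our polygons are inscribed in two copies of the helix, one slowly shrinking and the other growing. For $\kappa\in(0,1)$, an integer $T\ge200$, and $t\in[0,T]$, let
\[
\rho_1(t):=2-t/T,\quad
\rho_2(t):=\kappa(200+t),\quad
\zeta(t):=-\ii\rho_1(t)\chi(t),\quad
\xi(t):=\rho_2(t)\chi(t).
\]

\begin{lemma}
\label{lem:curves}
Let $(z,p,\rho)$ be either $(\zeta,\dot\zeta,\rho_1)$ or $(\xi,\dot\xi-2\kappa\dot\zeta,\rho_2)$. Then, for $t,t'\in[0,T]$,
\begin{enumerate}
\item[(a)] $|\dot\rho(t)|\le\rho(t)/200$ and $\norm{p(t)},\norm{\dot z(t)}\le\frac32\rho(t)$;
\item[(b)] $\iprod{p(t)}{\dot z(t')}\ge\rho(t)^2$ if $|t'-t|\le1/50$;
\item[(c)] $\iprod{p(t)}{z(t')}\ge0$ if $t'-t\ge1/50$;
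\item[(d)] $\iprod{p(t)}{z(t)}\le-\rho(t)^2/(2T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case we multiply $z$ and $p$ by $\ii$. Then $z=\rho\chi$ in both cases, and respectively
\[
p=\dot\rho_1\chi+\rho_1\dot\chi
\quad\text{or}\quad
p=\kappa\chi+\rho_2\dot\chi+2\kappa\ii(\dot\rho_1\chi+\rho_1\dot\chi).
\]
The bound on $\dot\rho$ is immediate. Moreover, $\norm{\dot z/\rho-\dot\chi}\le0.005$ and $\norm{p/\rho-\dot\chi}\le0.04$. As $\norm{\dot\chi}=\sqrt2$, this proves (a).

Let $|t'-t|\le1/50$. Since $\norm{\ddot\chi}<5$, both $p(t)/\rho(t)$ and $\dot z(t')/\rho(t')$ are within $0.11$ of $\dot\chi(t)$. Their inner product thus exceeds $1.6$, while $\rho(t')\ge0.99\rho(t)$. This proves (b).

Let $\theta=t'-t\in[0,T]$. By \eqref{eq:gram} and $1\le\rho_1\le2$, the quantity $(1+\theta^2)^2\iprod{p(t)}{\chi(t')}$ is, in the two cases,
\begin{align*}
-(1+\theta^2)/T+2\rho_1(t)\theta&\ge\theta-1/T,\\
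\kappa(1-2\theta/T)(1+\theta^2)+2\rho_2(t)\theta-2\kappa\rho_1(t)(1-\theta^2)&\ge\kappa(400\theta-5).
\end{align*}
This proves (c). At $\theta=0$, the left-hand sides are $-1/T$ and $\kappa(1-2\rho_1(t))\le-\kappa$. Since $\rho_1\le2$ and $\rho_2\le2\kappa T$, we get (d).
\end{proof}

\subsection{Sharpness}
\label{sec:solver:lower}

\begin{theorem}
\label{thm:solver:lower}
There is an absolute constant $c>0$ with the following property. For all $\kappa\in(0,1)$ and $m\ge1$, there are data satisfying Assumption~\ref{ass:solver}, with $X=Y$ of dimension at most $1+\log m$, $\tau=\sigma=1$, $K=\kappa\Id$, and $E=0$, and an initial point with $R>0$, such that
\[
e_m\ge c\,(1+\kappa^2\log m)\frac{R^2}{m}.
\]
\end{theorem}

\begin{proof}
On $\R$, the choice $F=0$, $G^*=|\cdot|/(2m)$, and $(\zeta^0,\xi^0)=(0,1)$ gives $e_m=R^2/(4m)$. It therefore suffices to obtain the term $\kappa^2\log m$ when $m$ exceeds an absolute constant $m_0$.

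Let $T$ be the largest integer for which $h:=1/(8T)$ and $n:=8T^2$ satisfy $20^{n+1}h^{-2}\le2m$. For $m_0$ large, $T\ge200$ and $T^2\ge c\log m$. Put $t_k:=kh$, so that $t_n=T$. For each triple $(z,p,\rho)$ of Lemma~\ref{lem:curves}, let $z_0:=z(0)$ and
\[
z_k:=z(t_k),\quad
P_k:=\int_{t_{k-1}}^{t_k}p(t)\,dt,\quad
\delta_k:=h\rho(t_k),\quad
N_k:=20^k
\qquad(1\le k\le n).
\]
Also let $z_{n+1}:=0$, $\delta_{n+1}:=\rho(T)$, and $N_{n+1}:=2m$. Distinguishing the two triples by superscripts, we have
\begin{equation}
\label{eq:pushes}
P_k^\zeta=D_k^\zeta
\quad\text{and}\quad
P_k^\xi=D_k^\xi-2\kappa D_k^\zeta
\end{equation}
for $k\le n$. We use \eqref{eq:pushes} to define $P_{n+1}$.

We verify the assumptions of Lemma~\ref{lem:polygon}. By Lemma~\ref{lem:curves}(a), $\rho$ varies by less than one percent on each $[t_{k-1},t_k]$. Together with the choice of $T$, this gives the decrease of $\delta_k/N_k$ and $\delta_k^2/N_k$. For $k=n+1$, \eqref{eq:polygon} holds because $\zeta(T)\perp\xi(T)$, $\norm{\zeta(T)}=1$, and $2\kappa\le\rho_2(T)$. For $k\le n$, its first two parts follow from (a) and (b). For the third part, let $t\in[t_{k-1},t_k]$ and $l>k$. By (d) and (a),
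\[
\iprod{p(t)}{z_k}\le-4h\rho(t)^2+3h\rho(t)^2=-h\rho(t)^2 .
\]
If $l=n+1$ or $t_l\ge t+1/50$, then $\iprod{p(t)}{z_l}\ge0$ by (c), so $\iprod{p(t)}{z_l-z_k}\ge h\rho(t)^2$. Otherwise the same bound follows from (b). Integrating over $t$ completes the proof of \eqref{eq:polygon}.

Let $X=Y$ be the span of the vertices of both polygons. Its dimension is at most $2n+2\le\log m$. Let $F$ and $G^*$ be the two functions given by Lemma~\ref{lem:polygon}. Let $(\zeta^j,\xi^j)$ start at $(\zeta(0),\xi(0))$ and traverse the $k$th edges of the two polygons simultaneously, in $N_k$ equal steps. By \eqref{eq:pushes},
\[
\zeta^{j-1}-\zeta^j\in\partial F(\zeta^j)
\quad\text{and}\quad
\xi^{j-1}+2\kappa(\zeta^j-\zeta^{j-1})-\xi^j\in\partial G^*(\xi^j).
\]
Hence these are the iterates of \eqref{eq:solver}.

Since $N_1+\cdots+N_n\le m$, the $m$th iterate lies on the first half of the last edge. Along this edge, $G^*$ decreases linearly from $\rho_2(T)^2/(2m)$ to $0$. Thus
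\begin{equation}
\label{eq:solver:lower}
e_m\ge\frac{\kappa^2T^2}{4m}
\quad\text{and}\quad
\norm{\xi^m}\ge\frac{\kappa T}{2}.
\end{equation}
The origin is a minimizer, for which $R^2=4+200^2\kappa^2\le201^2$. The claim follows.
\end{proof}

In infinite dimensions, a single problem exhibits the loss.

\begin{corollary}
\label{cor:unbounded}
Let $\kappa\in(0,1)$ and $1\le\ell(m)=o(\log m)$. There are data satisfying Assumption~\ref{ass:solver} on a separable Hilbert space, with $\tau=\sigma=1$ and $K=\kappa\Id$, and an initial point, such that $\{\xi^m\}$ is unbounded and $\limsup_m me_m/\ell(m)=\infty$.
\end{corollary}

\begin{proof}
Choose $m_k\ge m_0$ with $\log m_k\ge8^k\ell(m_k)$. Take the polygonal example for $m_k$, multiply its initial point by $2^{-k}$, and replace each of its functions $\varphi$ by $4^{-k}\varphi(2^k\,\cdot\,)$. This scales all iterates by $2^{-k}$. On the Hilbert direct sum, the sums of these functions are convex, lower semicontinuous, non-negative, and zero at the origin. The iteration \eqref{eq:solver} acts componentwise. By \eqref{eq:solver:lower}, both $m_ke_{m_k}/\ell(m_k)$ and $\norm{\xi^{m_k}}^2$ are at least a constant times $2^k$.
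\end{proof}

\begin{remark}[A fixed grid]
If $\dim X<\infty$, then $\{\zeta^j\}$ has finite length \cite[\S3.4]{bohm}. The second line of \eqref{eq:solver} is then a proximal point method with summable errors, and converges weakly \cite{rockafellar}. By \eqref{eq:solver:lower}, the resulting bound on the iterates cannot be uniform in the dimension.
\end{remark}

\begin{remark}[Polar cone models]
\label{rem:cones}
Consider the linearized smooth term and the polar cone construction of \cite[\S7]{gv26}. Then $E$ is affine and, up to linear terms, $F$ and $G^*$ are indicators of closed convex cones with apex at the initial point. The projection $P$ onto a closed convex cone satisfies $P(jPu+u)=(j+1)Pu$, by Moreau's decomposition. Applying this to the two lines of \eqref{eq:solver} in turn gives $v^m-v^0=m(v^1-v^0)$. For this model, one coarse step thus provides the result of all $m$.
\end{remark}

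\section{General objectives}
\label{sec:general}

We now turn to \eqref{eq:fb} without any product structure. The operator $S:=M^{-1}\Xi$ is skew-adjoint for $\iprod{\cdot}{\cdot}_M$, and we measure it in the corresponding operator norm. Section~\ref{sec:general:upper} gives a polynomial rate in terms of this norm. In Section~\ref{sec:general:curve} we construct an escaping trajectory, which we use in Section~\ref{sec:general:lower} to show that a polynomial loss does occur.

\subsection{Upper bound}
\label{sec:general:upper}

We use the customary energy $\norm{v^m-\hat v}^2+2m[J(v^m)-J(\hat v)]$ with modified weights. The terms $w_j$ in the next lemma are only needed in Section~\ref{sec:gs}.

\begin{lemma}
\label{lem:energy}
Let $S$ be skew-adjoint on a Hilbert space, $\norm S\le s$, $\nu\in(0,1]$, and $c\ge0$. For $j\ge1$, let the vectors $z_j$ and the numbers $e_j\ge0$ and $w_j$ satisfy $|w_j|\le c\norm{z_j}\sqrt{e_j}$. With $d_j:=z_j-z_{j-1}$ and $\bar z_j:=(z_j+z_{j-1})/2$, suppose that for $j\ge2$,
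\begin{align}
\nu\norm{d_j}^2&\le e_{j-1}-e_j,\label{eq:energy:1}\\
e_j&\le-\iprod{(\Id+S)d_j}{\bar z_j}+c(e_{j-1}-e_j)+w_{j-1}-w_j.\label{eq:energy:2}
\end{align}
Then, for some $C=C(s,\nu,c)$ and all $m\ge1$,
\begin{equation}
\label{eq:alpha}
\norm{z_m}^2+me_m\le Cm^{1-\alpha}(\norm{z_1}^2+e_1),
\quad\text{where}\quad
\alpha:=\frac{\nu}{\nu+\sqrt{1+s^2}-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $b:=\sqrt{1+s^2}$, $\beta:=1/(\alpha b)\ge1$, and $t_j:=j+4c^2+c+3$. Define
\[
W_j:=\norm{z_j}^2+2\beta t_je_j
\quad\text{and}\quad
V_j:=W_j+2w_j/b .
\]
Then $|V_j-W_j|\le cW_j/\sqrt{t_j}\le W_j/2$, so $W_j\le(1+2c/\sqrt{t_j})V_j\le2V_j$.

Fix $j\ge2$, and let $t:=t_{j-1}-c\ge4$. We have
\[
W_j-W_{j-1}=2\iprod{d_j}{\bar z_j}-2\beta t_{j-1}(e_{j-1}-e_j)+\frac2be_j+2\beta(1-\alpha)e_j .
\]
We estimate the third term by \eqref{eq:energy:2}, and then use $1/b\le\beta$ and \eqref{eq:energy:1}. This gives
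\[
V_j-V_{j-1}\le2\iprod{d_j-b^{-1}(\Id+S)d_j}{\bar z_j}-2\beta\nu t\norm{d_j}^2+2\beta(1-\alpha)e_j .
\]
As $Sd_j\perp d_j$, we have $\norm{d_j-b^{-1}(\Id+S)d_j}^2\le2(1-1/b)\norm{d_j}^2$. Since $(1-1/b)/(\beta\nu)=1-\alpha$, Young's inequality yields
\[
V_j-V_{j-1}\le\frac{1-\alpha}{t}\bigl(\norm{\bar z_j}^2+2\beta te_j\bigr)
\le\frac{1-\alpha}{2t}(W_j+W_{j-1})\le q_j(V_j+V_{j-1}).
\]
Here $q_j:=(1-\alpha)(1+2c/\sqrt{t_{j-1}})/(2t)$ satisfies $q_j\le1/4$ and $q_j=(1-\alpha)/(2j)+O(j^{-3/2})$. Therefore $V_m\le V_1\prod_{j=2}^m\frac{1+q_j}{1-q_j}\le Cm^{1-\alpha}V_1$.
\end{proof}

\begin{theorem}
\label{thm:general:upper}
Let Assumption~\ref{ass:general} hold with $\norm S\le s$, and let $\alpha$ be as in \eqref{eq:alpha}. Then the iterates of \eqref{eq:fb} satisfy
\[
\norm{v^m-\hat v}_M^2+m[J(v^m)-J(\hat v)]\le C(s,\nu)\,m^{1-\alpha}\norm{v^0-\hat v}_M^2
\quad\text{for all}\quad m\ge1 .
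\]
If $\bar E=0$, we can take $\nu=1$, and then $\alpha=\underline\alpha(s)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:energy} in the $M$-inner product, with $z_j:=v^j-\hat v$, $e_j:=J(v^j)-J(\hat v)$, and $w_j:=0$. Taking $w=v^{j-1}$ in \eqref{eq:basic} gives \eqref{eq:energy:1}. Taking $w=\hat v$ gives
\[
e_j\le-\iprod{(\Id+S)d_j}{\bar z_j}_M+\tfrac12\norm{d_j}_\Lambda^2-\tfrac12\norm{d_j}_M^2 .
\]
As $\Lambda\le2M$, this implies \eqref{eq:energy:2} with $c=1/(2\nu)$. For $j=1$, the same choice of $w$ gives
\begin{equation}
\label{eq:first}
0\le e_1\le\sqrt{1+s^2}\,\norm{d_1}_M\norm{z_0}_M-\nu\norm{d_1}_M^2 .
\end{equation}
Hence $\norm{z_1}_M^2+e_1\le C(s,\nu)\norm{z_0}_M^2$.
\end{proof}

\subsection{A self-similar trajectory}
\label{sec:general:curve}

Fix $s>0$ and $\alpha\in(\overline\alpha(s),1)$. Let
\[
\gamma:=\frac{1-\alpha}{2},\quad
a:=\frac{\alpha s}{4},\quad
c_0:=\frac{\gamma^2+2a^2}{\alpha},\quad
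c_1:=as-\gamma-c_0=\frac{\alpha^2(1+s^2/2)-1}{4\alpha}.
\]
All four numbers are positive; for $c_1$ this is the condition $\alpha>\overline\alpha(s)$. For $t>0$, we define positions, gradients, and values by
\[
x(t):=t^\gamma\chi(a\log t),\qquad
g(t):=-(1+\ii s)\dot x(t),\qquad
f(t):=c_0t^{-\alpha}.
\]
Each $\norm{x^{(k)}(t)}$ is a constant multiple of $t^{\gamma-k}$, and $\dot f=-\norm{\dot x}^2=\iprod{g}{\dot x}$. The next lemma shows that, although $\norm{x(t)}\to\infty$, these data are compatible with a convex function minimized at the origin.

\begin{lemma}
\label{lem:selfsimilar}
For all $t,t'>0$, we have $\iprod{g(t)}{x(t)}-f(t)=c_1t^{-\alpha}$ and, with $\theta:=a\log(t'/t)$,
\begin{equation}
\label{eq:bregman}
D(t,t'):=f(t')-f(t)-\iprod{g(t)}{x(t')-x(t)}
\ge\frac{\theta^2}{1+\theta^2}\bigl(c_1t^{-\alpha}+c_0t'^{-\alpha}\bigr).
\end{equation}
Moreover, $\iprod{\dot g(t)}{\dot x(t)}\ge2a^2c_0t^{-\alpha-2}$.
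\end{lemma}

\begin{proof}
Let $u:=\log(t'/t)=\theta/a$. By \eqref{eq:gram}, $-\iprod{g(t)}{x(t')}=t^{-\alpha}e^{\gamma u}q$, where
\[
q:=\gamma\frac{1+s\theta}{1+\theta^2}+a\frac{2\theta-s(1-\theta^2)}{(1+\theta^2)^2}.
\]
Taking $u=0$ proves the first claim. It follows that
\[
D(t,t')=t^{-\alpha}e^{\gamma u}(\psi+q)
\quad\text{for}\quad
\psi:=c_1e^{-\gamma u}+c_0e^{-(\alpha+\gamma)u}.
\]
As a function of $u$, $\psi$ is positive and convex. Its tangent at $u=0$ is $\ell:=as-\gamma-(\gamma s+2a)\theta$, so $\psi\ge\ell$. We also have $\psi\ge-\gamma s\theta$. This is trivial for $\theta\ge0$, and follows from $\psi\ge\ell$ and $as>\gamma$ for $\theta<0$. Expanding $q$ now gives
\[
(1+\theta^2)^2q=-\ell+(\gamma+as)\theta^2+\gamma s\theta^3\ge-(1+\theta^2)\psi .
\]
Thus $\psi+q\ge\psi\theta^2/(1+\theta^2)$, which is \eqref{eq:bregman}. Finally, $\partial_{t'}D(t,t')=\iprod{g(t')-g(t)}{\dot x(t')}$. The last claim therefore follows by dividing \eqref{eq:bregman} by $(t'-t)^2$ and letting $t'\to t$.
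\end{proof}

The margin in \eqref{eq:bregman} lets us perturb the positions. This is how we pass to discrete time.

\begin{lemma}
\label{lem:discrete}
For large integers $j$, let $g_j:=g(j)$ and $x_j:=x(j)+\epsilon_j\in\HH$, where
\begin{equation}
\label{eq:perturbation}
\norm{\epsilon_j}=O(j^{\gamma-1})
\quad\text{and}\quad
\norm{\epsilon_{j+1}-\epsilon_j}=O(j^{\gamma-2}).
\end{equation}
Put $(x_*,g_*,f_*):=(0,0,0)$. There are numbers $f_j\sim c_0j^{-\alpha}$ such that, for every $L>0$ and all sufficiently large $j_0$,
\begin{equation}
\label{eq:interpolation}
D_{jk}:=f_k-f_j-\iprod{g_j}{x_k-x_j}\ge\frac{1}{2L}\norm{g_k-g_j}^2
\quad\text{for all}\quad j,k\in\{*,j_0,j_0+1,\ldots\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta x_l:=x_{l+1}-x_l$ and $\Delta g_l:=g_{l+1}-g_l$, and define
\[
f_j:=-\sum_{l\ge j}\tfrac12\iprod{g_l+g_{l+1}}{\Delta x_l}.
\]
We have $\Delta x_l=\dot x(l)+O(l^{\gamma-2})$ and $2\gamma=1-\alpha$. Thus the summands are $\dot f(l)+O(l^{-\alpha-2})$, and $f_j=f(j)+O(j^{-\alpha-1})$.

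\textbf{Pairs involving $*$:}
By Lemma~\ref{lem:selfsimilar}, $D_{*j}\sim c_0j^{-\alpha}$ and $D_{j*}\sim c_1j^{-\alpha}$, while $\norm{g_j}^2=O(j^{-\alpha-1})$.

\textbf{Nearby pairs:}
Let $n:=\min\{j,k\}$ and suppose that $\max\{j,k\}\le(1+\delta)n$, with $\delta\in(0,1)$ to be fixed. For $n\le l\le(1+\delta)n$ we have
\[
\Delta g_l=\dot g(n)+O\bigl((\delta+1/n)n^{\gamma-2}\bigr)
\quad\text{and}\quad
\Delta x_l=\dot x(n)+O\bigl((\delta+1/n)n^{\gamma-1}\bigr).
\]
By the last claim of Lemma~\ref{lem:selfsimilar}, we can fix $\delta$ so that $\iprod{\Delta g_{l'}}{\Delta x_l}\ge a^2c_0n^{-\alpha-2}$ for all large $n$ and all $l,l'$ in this range. If $k>j$, then
\[
D_{jk}=\sum_{l=j}^{k-1}\iprod{\tfrac12(g_l+g_{l+1})-g_j}{\Delta x_l}.
\]
If $k<j$, then $D_{jk}$ is minus the corresponding sum over $k\le l<j$. In both cases it is a combination of the $\iprod{\Delta g_{l'}}{\Delta x_l}$ with non-negative weights of total $(k-j)^2/2$. Hence $D_{jk}\ge\frac12a^2c_0(k-j)^2n^{-\alpha-2}$, while $\norm{g_k-g_j}^2=O((k-j)^2n^{-\alpha-3})$.

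\textbf{Distant pairs:}
Suppose that $\max\{j,k\}>(1+\delta)n$. The norms of $g_j$, $g_k$, $\epsilon_j$, and $\epsilon_k$ are all $O(n^{\gamma-1})$. Therefore $D_{jk}=D(j,k)+O(n^{-\alpha-1})$ and $\norm{g_k-g_j}^2=O(n^{-\alpha-1})$. By \eqref{eq:bregman}, $D(j,k)$ is at least a positive constant times $n^{-\alpha}$.

In all three cases, $D_{jk}\ge cj_0\norm{g_k-g_j}^2$ for large $j_0$ and a fixed $c>0$. This proves the claim.
\end{proof}

\subsection{Lower bound}
\label{sec:general:lower}

We recall the smooth convex interpolation theorem, with its short proof.

\begin{lemma}[\cite{taylor,azagra}]
\label{lem:extension}
Suppose a family of triples $(x_j,g_j,f_j)$ over a Hilbert space satisfies the inequality in \eqref{eq:interpolation} for all pairs of indices. Then there is a convex $\varphi$ with $L$-Lipschitz gradient such that $\varphi(x_j)=f_j$ and $\nabla\varphi(x_j)=g_j$ for all $j$.
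\end{lemma}

\begin{proof}
The function $h(p):=\sup_k[\iprod{p}{x_k}-f_k+\frac1{2L}\norm{p-g_k}^2]$ is lower semicontinuous and $1/L$-strongly convex. At $p=g_j$, the supremum is attained by $k=j$. Thus $h(g_j)=\iprod{g_j}{x_j}-f_j$ and $x_j\in\partial h(g_j)$. We take $\varphi:=h^*$.
\end{proof}

Let $s_{\mathrm e}$ be the essential norm of $S$, that is, its distance from the compact operators. It is positive if and only if $\Xi$ is not compact.

\begin{theorem}
\label{thm:general:lower}
Let $M$ and $\Xi$ be as in Assumption~\ref{ass:general}, with $\Xi$ not compact. Let $\alpha\in(\overline\alpha(s_{\mathrm e}),1)$ and $L\in(0,1]$. Then there are an initial point and a function $\bar E$ such that Assumption~\ref{ass:general} holds with $\bar G=0$, $\Lambda=LM$, and $\hat v=0$, while the iterates of \eqref{eq:fb} satisfy, for some $c_0>0$,
\[
J(v^m)-J(\hat v)\sim c_0m^{-\alpha}
\quad\text{and}\quad
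\norm{v^m}_M\sim m^{(1-\alpha)/2}.
\]
The same behavior occurs with $\bar E=0$ and a smooth $\bar G$.
\end{theorem}

\begin{proof}
We work in the $M$-inner product, in which the preconditioner is $\Id+S$. Choose $s\in(0,s_{\mathrm e})$ with $\overline\alpha(s)<\alpha$.

We first embed $\HH$ in $U$. Suppose $a_l,b_l\in U$ have been chosen for $l<k$. Let $P$ be the orthogonal projection onto $W:=\{a_l,b_l,Sa_l,Sb_l: l<k\}^\perp$. As $S-PSP$ has finite rank, $\norm{PSP}\ge s_{\mathrm e}$. So there is a unit vector $a_k\in W$ with $\norm{PSa_k}>s$. Since $PSa_k\perp a_k$ and $\dim W=\infty$, there is a unit vector $b_k\in W$ with $b_k\perp a_k$ and $\iprod{Sa_k}{b_k}=s$. Let $\{\phi_k\}$ be a complex orthonormal basis of $\HH$. Identifying $\phi_k$ with $a_k$ and $\ii\phi_k$ with $b_k$ makes $\HH$ a subspace of $U$, on which
\begin{equation}
\label{eq:compression}
\iprod{Sx}{y}=\iprod{\ii sx}{y}\qquad(x,y\in\HH).
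\end{equation}

Next, $\epsilon_j:=\sum_{l\ge j}[x(l+1)-x(l)-\dot x(l)]$ satisfies \eqref{eq:perturbation}, and $x_j:=x(j)+\epsilon_j$ satisfies $x_{j+1}-x_j=\dot x(j)$. Put $\tilde g_j:=-(\Id+S)\dot x(j)\in U$ and $\tilde g_*:=0$. By \eqref{eq:compression}, replacing $g_j$ by $\tilde g_j$ does not change $D_{jk}$. Moreover, $\norm{\tilde g_k-\tilde g_j}\le\norm{\Id+S}\norm{g_k-g_j}$. We apply Lemma~\ref{lem:discrete} with $L/\norm{\Id+S}^2$ in place of $L$, and then Lemma~\ref{lem:extension} to the triples $(x_j,\tilde g_j,f_j)$. This gives a convex $\bar E$ with $L$-Lipschitz gradient and minimum value $0$ at the origin, such that
\[
\bar E(x_j)=f_j
\quad\text{and}\quad
\nabla\bar E(x_j)+(\Id+S)(x_{j+1}-x_j)=0
\qquad(j\ge j_0).
\]
Hence $v^m:=x_{j_0+m}$ has the claimed properties.

For the last statement, we use $x_j':=x_j+\dot x(j)=x_{j+1}$ in place of $x_j$. It also satisfies \eqref{eq:perturbation}, and $x_j'-x_{j-1}'=\dot x(j)$. We then take the interpolating function as $\bar G$.
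\end{proof}

With $U=\HH$, $M=\Id$, and $\Xi=\ii s$, we have $s_{\mathrm e}=s$. Theorems~\ref{thm:general:upper} and~\ref{thm:general:lower} therefore prove the bounds \eqref{eq:exponents}. In this example the first $m$ steps are unchanged if we restrict $J$ to the complex span of $v^0,\ldots,v^m$. Allowing only finite-dimensional spaces thus does not remove the loss.

\begin{example}[The preconditioner of the coarse solver]
Take \eqref{eq:MXi} with $\tau=\sigma=1$ and $K=\kappa\Id$ on an infinite-dimensional space. Then $S^2=-s^2\Id$ for $s=\kappa/\sqrt{1-\kappa^2}$, so $s_{\mathrm e}=s$, and
\[
\underline\alpha(s)=\sqrt{1-\kappa^2},
\qquad
\overline\alpha(s)=\sqrt{\frac{1-\kappa^2}{1-\kappa^2/2}} .
\]
For $\kappa^2=0.9$, these are about $0.32$ and $0.43$. The preconditioner that loses only a logarithm on separable objectives thus loses more than half of the exponent on general ones.
\end{example}

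\section{Block Gauss--Seidel}
\label{sec:gs}

The most familiar triangular preconditioner is that of Gauss--Seidel. For proper, convex, and lower semicontinuous $G_1,\ldots,G_r$ on a Hilbert space $H$, we apply it to
\begin{equation}
\label{eq:dykstra}
\min_{v\in H^r}~J(v):=\frac12\norm{v_1+\cdots+v_r}^2+\sum_{k=1}^rG_k(v_k).
\end{equation}
A sweep $v^{j-1}\mapsto v^j$ minimizes $J$ exactly over $v_1,\ldots,v_r$ in turn. With the data absorbed into the $G_k$ as linear terms, this is the dual form of Dykstra's algorithm for the proximal map of a sum \cite{gaffke,chambollepock}. We bound its worst-case exponent in Section~\ref{sec:gs:rate}, and close the paper in Section~\ref{sec:conclusions}.

\subsection{The worst-case exponent}
\label{sec:gs:rate}

The lower bound uses a mode that rotates from block to block. Such modes also underlie the slow quadratic examples of Sun and Ye \cite{sunye}.

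\begin{theorem}
\label{thm:gs}
Let $r\ge2$ and $s:=\cot(\pi/r)$, so that $\underline\alpha(s)=\sin(\pi/r)$ and $\overline\alpha(s)\le\sqrt2\sin(\pi/r)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:dykstra} has a minimizer $\hat v$, then for all $m\ge1$,
\[
J(v^m)-J(\hat v)\le C(r)\,m^{-\sin(\pi/r)}\norm{v^0-\hat v}^2 .
\]
\item[(ii)] Let $r\ge3$ and $\alpha\in(\overline\alpha(s),1)$. There are convex $G_1,\ldots,G_r$ on $H=\HH$ with $1$-Lipschitz gradients, and an initial point, such that $0$ minimizes $J$, $\norm{v^m}\to\infty$, and $J(v^m)-J(0)\sim cm^{-\alpha}$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i):}
Let $\Lambda$ and $Z$ be the $r\times r$ matrices with $\Lambda_{kl}=1$ and $Z_{kl}=\sign(k-l)$, acting on $H^r$. A sweep is \eqref{eq:fb} with $\bar E=\frac12\norm{\cdot}_\Lambda^2$, $M=(\Id+\Lambda)/2$, and $\Xi=Z/2$. Since $M-\Lambda/2=\Id/2$, Assumption~\ref{ass:general} holds with $\nu=1/(r+1)$.

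We will apply Lemma~\ref{lem:energy} in the standard inner product of $H^r$, to $z_j:=v^j-\hat v$ and $e_j:=2[J(v^j)-J(\hat v)]$. By \eqref{eq:basic}, $\norm{d_j}^2\le e_{j-1}-e_j$, which is \eqref{eq:energy:1} with $\nu=1$. By \eqref{eq:first}, $\norm{z_1}^2+e_1\le C(r)\norm{z_0}^2$.

As $\bar E$ is quadratic, the optimality of $\hat v$ gives $e_j\ge\norm{z_j}_\Lambda^2$. For the same reason, the proof of Lemma~\ref{lem:basic} allows subtracting $\frac12\norm{v^{j-1}-w}_\Lambda^2$ from the right-hand side of \eqref{eq:basic}. With $w=\hat v$, this gives
\begin{equation}
\label{eq:gs:basic}
e_j\le-\iprod{(\Id+Z)d_j}{z_j}-\iprod{z_j}{z_{j-1}}_\Lambda
\le-\iprod{(\Id+Z)d_j}{\bar z_j}-\norm{\bar z_j}_\Lambda^2+\tfrac14\norm{d_j}_\Lambda^2 .
\end{equation}

Let $\Pi:=\Id-\Lambda/r$ be the orthogonal projection onto $\ker\Lambda$. Put $S:=\Pi Z\Pi$ and $Q:=\Pi Z(\Id-\Pi)$. Since $\Lambda Z\Lambda=0$, we have $Z=S+Q-Q^*$. Moreover, $\norm{Qz}\le C(r)\norm{z}_\Lambda$. Hence $w_j:=\iprod{Qz_j}{z_j}$ satisfies $|w_j|\le C(r)\norm{z_j}\sqrt{e_j}$, and
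\[
-\iprod{(Q-Q^*)d_j}{\bar z_j}=w_{j-1}-w_j+2\iprod{Q\bar z_j}{d_j}
\le w_{j-1}-w_j+\norm{\bar z_j}_\Lambda^2+C(r)\norm{d_j}^2 .
\]
Inserting this in \eqref{eq:gs:basic} proves \eqref{eq:energy:2}.

It remains to compute $\norm S$. The matrix with entries $k-l$ vanishes when multiplied by $\Pi$ on both sides. We may therefore replace $Z_{kl}$ by $\sign(k-l)-2(k-l)/r$, which is circulant. For an $r$th root of unity $\omega=e^{2\pi\ii q/r}\ne1$, we have
\begin{equation}
\label{eq:roots}
\sum_{l=0}^{r-1}\omega^l=0
\quad\text{and}\quad
-\sum_{l=0}^{r-1}l\omega^l=\frac{r}{1-\omega}=\frac r2\Bigl(1+\ii\cot\frac{\pi q}{r}\Bigr).
\end{equation}
On $\ker\Lambda$, the eigenvalues of the circulant are thus $\sum_{l=1}^{r-1}(1-2l/r)\omega^l=\ii\cot(\pi q/r)$ for $q=1,\ldots,r-1$. Hence $\norm S\le s$, and Lemma~\ref{lem:energy} proves (i).

\textbf{(ii):}
Let $\omega:=e^{2\pi\ii/r}$, and take $x$ and $g$ from Section~\ref{sec:general:curve}. By \eqref{eq:roots} and Taylor's formula, the defect
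\[
\varrho(t):=-\sum_{l=0}^{r-1}\omega^lx(t-l)-\frac r2g(t)
\]
satisfies $\norm{\varrho(t)}=O(t^{\gamma-2})$ and $\norm{\dot\varrho(t)}=O(t^{\gamma-3})$. Put $\eta(t):=-\sum_{k\ge1}\varrho(t+kr)$ and $\epsilon_j:=\eta(j)-\omega\eta(j-1)$. Then \eqref{eq:perturbation} holds, and $\sum_{l=0}^{r-1}\omega^l\epsilon_{j-l}=\eta(j)-\eta(j-r)=\varrho(j)$. Thus $x_j:=x(j)+\epsilon_j$ satisfies
\begin{equation}
\label{eq:multistep}
\sum_{l=0}^{r-1}\omega^lx_{j-l}+\frac r2g_j=0 .
\end{equation}

Lemmas~\ref{lem:discrete} and~\ref{lem:extension}, with $L=2/r$ and $j_0$ a multiple of $r$, give a convex $\varphi\ge0$ with $\varphi(0)=0$, $\varphi(x_j)=f_j$, and $\nabla\varphi(x_j)=g_j$ for $j\ge j_0$. Define
\[
G_k(y):=\frac r2\varphi(\omega^ky)
\quad\text{and}\quad
y_j:=\omega^{-j}x_j .
\]
For $j\equiv k$ modulo $r$, multiplying \eqref{eq:multistep} by $\omega^{-j}$ gives
\[
y_j+y_{j-1}+\cdots+y_{j-r+1}+\nabla G_k(y_j)=0 .
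\]
This says that $y_j$ is the unique minimizer of $J$ over the $k$th block, given the preceding $r-1$ terms in the other blocks. Consequently, $v^m:=(y_{j_0+mr+1},\ldots,y_{j_0+mr+r})$ are the Gauss--Seidel iterates. The quadratic part of $J(v^m)$ is $O(m^{-\alpha-1})$ by \eqref{eq:multistep}. The claims now follow from $f_j\sim c_0j^{-\alpha}$ and $\norm{x_j}\sim j^\gamma$.
\end{proof}

For $r=2$ we recover the rate $O(1/m)$. For $r=3$ the worst-case exponent lies between $\sqrt{3/4}$ and $\sqrt{6/7}$, and for large $r$ it is of order $1/r$. These statements concern the dual objective and the dual variables. The sum $v^m_1+\cdots+v^m_r$, which determines Dykstra's primal iterate, still converges.

\subsection{Conclusions}
\label{sec:conclusions}

The non-ergodic coarse solver minimizes a decoupled objective, at a worst-case rate that we have determined up to absolute constants. This does not affect the analysis of the outer multigrid method in \cite{gv26}, where $m$ is fixed. The constants in Theorem~\ref{thm:solver:lower} are also far too poor for it to say anything about the few coarse steps used in practice. Taking $K=0$ in \eqref{eq:solver} keeps the objective and restores the rate $O(1/m)$. Whether the coupling gives better directions for the outer method is a separate matter.

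Without separability, the skew term costs a power of $m$. We have not found the exact exponent. The two bounds in \eqref{eq:exponents} differ by a factor of $\sqrt2$ in $s$, which fixes the loss as being of order $s^2$ for small $s$, and the exponent as being of order $1/s$ for large $s$. Closing this gap, and treating compact skew terms, are left for future work.

\end{document}
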